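# An elementary derivation of the intermediate efficiency of weighted goodness-of-fit statistics

Claude

*Autonomous unpublished manuscript*

*Abstract*: Ćmiel, Inglot and Ledwina (2019) computed the intermediate efficiencies of four weighted statistics with respect to the Kolmogorov-Smirnov statistic. They considered alternatives $t+\theta_nA(t)$ with $\theta_n\to0$ and $n\theta_n^2\to\infty$, under conditions on the tails of $A$, on $\theta_n$ and on the truncation level $\kappa_n$. We give a short proof of these results under the same or weaker conditions. It rests on Doob's inequality and textbook facts about sums of bounded real random variables. Strong approximation, Gaussian processes and functional limit theorems are not used. The proof also shows that the truncated supremum statistic has infinite efficiency when $A(t)/\sqrt{t(1-t)}$ is unbounded, provided that $\kappa_n\to0$ and that the squared shift of the statistic is of larger order than $\log\log(1/\kappa_n)$ and of smaller order than $n\kappa_n$.

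## 1. Introduction

Dividing the empirical process by its standard deviation is a classical way of making a goodness-of-fit test more sensitive in the tails. Let $\hat F_n$ be the empirical distribution function of $n$ observations from $(0,1)$, and put $v(t)=\sqrt{t(1-t)}$. For testing uniformity consider

$$
{\cal K}_n=\sqrt n\sup_{0<t<1}|\hat F_n(t)-t|,\qquad
{\cal E}_n(\kappa)=\sqrt n\sup_{\kappa\le t\le1-\kappa}\frac{|\hat F_n(t)-t|}{v(t)},\quad\kappa\in(0,1/2), \tag{1.1}
$$

$$
{\cal S}_n=\sqrt n\sup_{0<t<1}\frac{|\hat F_n(t)-t|}{v(t)},\qquad
{\cal I}_n=\Big\{n\int_0^1\frac{[\hat F_n(t)-t]^2}{v^2(t)}\,dt\Big\}^{1/2}. \tag{1.2}
$$

The statistics (1.2) are due to Anderson and Darling (1952). Borovkov and Sycheva (1968) studied ${\cal G}_n={\cal E}_n(\kappa)$ with fixed $\kappa$. Eicker (1979) and Jaeschke (1979) found null limit laws for ${\cal S}_n$ and for ${\cal E}_n={\cal E}_n(\kappa_n)$ with $\kappa_n\to0$. The statistic ${\cal M}_n=\sqrt{\log({\cal S}_n+1)}$ defines the same test as ${\cal S}_n$.

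Ćmiel, Inglot and Ledwina (2019), cited below as CIL, compared these tests with ${\cal K}_n$. They used the intermediate efficiency of Kallenberg (1983), in the pathwise form of Inglot et al. (2019). Their main result, Theorem 4, gives the efficiencies of ${\cal G}_n$, ${\cal E}_n$ and ${\cal I}_n$ under tail and rate conditions recalled in Section 7. Its companion, Theorem 5, gives conditions under which the efficiency of ${\cal M}_n$ is 0.

Under the null hypothesis, their proof uses the Komlós-Major-Tusnády approximation, the Darling-Erdős theorem, Borell's inequality, and deviation theorems of Mason (1985) and Inglot and Ledwina (1990, 1993). Under the alternatives it uses localization of the suprema and weak convergence of empirical processes. A general theorem of Inglot et al. (2019) then converts these results into a statement on sample sizes. We know of no other proof.

We prove both theorems without these tools. Three observations make this possible.

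1. Non-degenerate power requires no distributional approximation. It suffices to place the critical value at a median of the statistic under the alternative. After that, a law of large numbers is enough.
2. One maximal inequality serves all the supremum statistics, ${\cal K}_n$ included, under both hypotheses.
3. The null tail of ${\cal I}_n$, with the sharp exponent, follows from Taylor's formula for a smoothed $L_2$ norm.

The same argument settles a question left open in Section 9 of CIL. Under the assumptions of their Lemma 7, which concerns heavy-tailed alternatives, the efficiency of ${\cal E}_n$ is infinite.

Section 2 contains the definitions. Sections 3-5 treat the supremum statistics and Section 6 treats ${\cal I}_n$. The efficiency theorems are stated in Section 7 and discussed in Section 8. The Appendix contains the proofs.

## 2. Testing problem, alternatives and efficiency

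We test the hypothesis $\mathbb H_0$ that independent observations $X_1,\dots,X_n$ have the uniform law $P_0$ on $(0,1)$. The alternative $P_{\theta_n}$ has distribution function

$$
F_n(t)=t+\theta_nA(t),\qquad\theta_n\in(0,1),\quad\theta_n\to0,\quad n\theta_n^2\to\infty, \tag{2.1}
$$

where $A$ is continuous, $A(0)=A(1)=0$ and $A\not\equiv0$. These assumptions hold throughout. We put $A^*=A/v$ and write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the supremum and $L_2$ norms on $(0,1)$. The notation $x_n\sim y_n$ means $x_n/y_n\to1$.

For a statistic ${\cal T}_n$ and $\alpha\in(0,1)$, the critical value is $q=q_{\cal T}(\alpha,n)=\inf\{x:P_0^n({\cal T}_n>x)\le\alpha\}$. Thus

$$
P_0^n({\cal T}_n>q)\le\alpha<P_0^n({\cal T}_n>q-1). \tag{2.2}
$$

The power at level $\alpha_n$ is $\beta_n=P_{\theta_n}^n({\cal T}_n>q_{\cal T}(\alpha_n,n))$. Let $\mathbb L^*$ be the set of sequences $\{\alpha_n\}$ such that

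$$
\alpha_n\to0,\qquad n^{-1}\log\alpha_n\to0,\qquad0<\liminf\beta_n\le\limsup\beta_n<1.
$$

The sample size from which the Kolmogorov-Smirnov test does at least as well is

$$
N_n=\inf\big\{N\ge1:\ P_{\theta_n}^r\big({\cal K}_r>q_{\cal K}(\alpha_n,r)\big)\ge\beta_n\ \text{ for all }r\ge N\big\}. \tag{2.3}
$$

Following Inglot et al. (2019), we say that the *intermediate efficiency* $e_{\cal TK}$ exists and equals $e\in[0,\infty]$ if $\mathbb L^*$ is nonempty and $N_n/n\to e$ for every $\{\alpha_n\}\in\mathbb L^*$.

Let $\Gamma_r$ be the empirical distribution function of independent uniform variables $U_1,\dots,U_r$, and let $u_r(t)=\sqrt r(\Gamma_r(t)-t)$. We realize a sample from $P_{\theta_n}$ as $X_i=F_n^{-1}(U_i)$, so that

$$
\hat F_r=\Gamma_r\circ F_n,\qquad\sqrt r(\hat F_r(t)-t)=u_r(F_n(t))+\sqrt r\,\theta_nA(t). \tag{2.4}
$$

## 3. Moderate deviations of the supremum statistics under $\mathbb H_0$

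For $\kappa\in(0,1/2]$ set

$$
v_\kappa(t)=\max\{v(t),v(\kappa)\},\qquad W_n(\kappa)=\sup_{0\le t\le1}\frac{|u_n(t)|}{v_\kappa(t)},\qquad L(\kappa)=\log\log\frac3\kappa.
$$

Note that $L(\kappa)>1/2$. Under $\mathbb H_0$ we have ${\cal E}_n(\kappa)\le W_n(\kappa)$ and $2{\cal K}_n=W_n(1/2)$.

**Lemma 1.** *For all integers $n\ge1$ and $k\ge2$, all $\kappa\in(0,1/2]$ and all $x>0$,*

$$
Pr(W_n(\kappa)>x)\le8k\log_2(1/\kappa)\,\exp\Big\{-\frac{(1-1/k)^4\,x^2}{2(1+x/\sqrt{n\kappa})}\Big\}. \tag{3.1}
$$

*In particular, $W_n(\kappa)=O_P(\sqrt{L(\kappa)})$ uniformly over the pairs $(n,\kappa)$ with $n\kappa\ge L(\kappa)$.*

**Lemma 2.** *Along any sequence of values of $n$, $\kappa$ and $x$:*

(i) *$\log P_0^n({\cal E}_n(\kappa)>x)\sim-x^2/2$ if $x^2/L(\kappa)\to\infty$ and $x^2/(n\kappa)\to0$;*

(ii) *$\log P_0^n({\cal K}_n>x)\sim-2x^2$ if $x\to\infty$ and $x^2/n\to0$.*

**Remark 1.** Lemma 1 is proved by applying Doob's inequality on geometric blocks. This method is classical; cf. Chapter 11 of Shorack and Wellner (1986). A close relative of (3.1), for the Kullback-Leibler divergence, is Lemma 3.1 of Dümbgen and Wellner (2014). See also Bartl and Mendelson (2023), and Ferger (2025) for a second moment bound based on the same martingale.

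## 4. The sample size required by the Kolmogorov-Smirnov statistic ${\cal K}_n$

To first order, $N_n$ depends on the competing test only through its level.

**Proposition 1.** *If $\alpha_n\to0$ and $0<\liminf\beta_n\le\limsup\beta_n<1$, then*

$$
N_n\sim\frac{\log(1/\alpha_n)}{2\theta_n^2\|A\|_\infty^2}. \tag{4.1}
$$

The reasoning behind (4.1) goes back to Kallenberg (1983). Inglot (2019) argues in a similarly direct way when comparing ${\cal K}_n$ with the Neyman-Pearson test.

## 5. The behavior of ${\cal E}_n$ and ${\cal S}_n$ under the alternatives

Let $\kappa_n\in(0,1/2)$ be any sequence, possibly constant, and put $m_n=\sup_{[\kappa_n,1-\kappa_n]}|A^*|$. The shift of ${\cal E}_n(\kappa_n)$ is $\sqrt n\,\theta_nm_n$. We assume only that it lies in the range covered by Lemma 2 (i):

$$
\frac{n\theta_n^2m_n^2}{L(\kappa_n)}\to\infty,\qquad\frac{\theta_n^2m_n^2}{\kappa_n}\to0. \tag{5.1}
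$$

**Lemma 3.**

(i) *If (5.1) holds, then ${\cal E}_n(\kappa_n)/(\sqrt n\,\theta_nm_n)\to1$ in $P_{\theta_n}^n$-probability.*

(ii) *Suppose that $A^*$ is bounded and $n\theta_n^2/\log\log n\to\infty$. Then ${\cal S}_n=O_P(\sqrt n\,\theta_n)$ under $P_{\theta_n}^n$, while ${\cal S}_n=O_P(\sqrt{\log\log n})$ under $P_0^n$.*

The null bound in (ii) is known from Jaeschke (1979). Here it comes from the same computation as the bound under the alternative.

## 6. The integral statistic ${\cal I}_n$

For ${\cal I}_n$ we assume

$$
\int_0^1\frac{|A(t)|}{t(1-t)}\,dt<\infty. \tag{6.1}
$$

Since $A$ is bounded, (6.1) gives $\|A^*\|_2<\infty$.

**Lemma 4.**

(i) *If $x\to\infty$ and $x^2/n\to0$, then $\log P_0^n({\cal I}_n>x)\sim-x^2$.*

(ii) *If (6.1) holds, then ${\cal I}_n=\sqrt n\,\theta_n\|A^*\|_2+O_P(1)$ under $P_{\theta_n}^n$.*

**Remark 2.** Statement (i) is due to Inglot and Ledwina (1993). Our proof bounds an exponential moment of a norm one summand at a time, as in Pinelis (1994). The smoothed norm it uses is familiar from exponential estimates for stochastic integrals; cf. Chow and Menaldi (1990) and Brzeźniak and Peszat (2000).

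## 7. Intermediate efficiencies with respect to ${\cal K}_n$

The next lemma supplies levels at which the power is non-degenerate.

**Lemma 5.** *Let ${\cal T}_n$ be ${\cal I}_n$, ${\cal S}_n$, or ${\cal E}_n(\kappa_n)$, and in the last case assume (5.1). Let $\mu_n$ be a median of ${\cal T}_n$ under $P_{\theta_n}^n$. If the levels $\alpha_n=P_0^n({\cal T}_n>\mu_n)$ lie in $(0,1)$ for large $n$, then $\beta_n\to1/2$.*

**Theorem 1.** *Consider the alternatives (2.1).*

(i) *Let ${\cal T}_n={\cal E}_n(\kappa_n)$ and assume (5.1). Then $\mathbb L^*$ is nonempty, and for each of its members*

$$
\frac{N_n}{n}\sim\frac{m_n^2}{4\|A\|_\infty^2}.
$$

(ii) *If (6.1) holds, then $e_{\cal IK}$ exists and*

$$
e_{\cal IK}=\frac{\|A^*\|_2^2}{2\|A\|_\infty^2}. \tag{7.1}
$$

**Corollary 1.** *Consider the alternatives (2.1).*

(i) *If $\kappa\in(0,1/2)$ is fixed and $A\not\equiv0$ on $[\kappa,1-\kappa]$, then $e_{\cal GK}$ exists and*

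$$
e_{\cal GK}=\frac{\sup_{\kappa\le t\le1-\kappa}[A^*(t)]^2}{4\|A\|_\infty^2}. \tag{7.2}
$$

(ii) *If $A^*$ is bounded, $\kappa_n\to0$, $\theta_n=o(\sqrt{\kappa_n})$ and $n\theta_n^2/\log\log n\to\infty$, then $e_{\cal EK}$ exists and*

$$
e_{\cal EK}=\frac{\|A^*\|_\infty^2}{4\|A\|_\infty^2}. \tag{7.3}
$$

(iii) *If $A^*$ is unbounded, $\kappa_n\to0$ and (5.1) holds, then $e_{\cal EK}$ exists and is infinite.*

**Theorem 2.** *Consider the alternatives (2.1). If $A^*$ is bounded and $n\theta_n^2/\log\log n\to\infty$, then $e_{\cal MK}$ exists and equals $0$.*

**Remark 3.** These statements contain Theorems 4 and 5 of CIL.

- For (7.1), CIL assume $\int_0^1|A|^{2\ell}v^{-2}<\infty$ for some $\ell\in(0,1/2)$. This implies (6.1), because $A$ is bounded.
- For (7.2), CIL do not single out the case $A\equiv0$ on $[\kappa,1-\kappa]$, in which the formula reads 0. By (2.4), ${\cal G}_n$ then has the same law under both hypotheses. Hence $\beta_n\le\alpha_n$ and $\mathbb L^*$ is empty, so the definition of efficiency does not apply and the assertion about $N_n/n$ is vacuous.
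- For (7.3), CIL assume in addition that $A^*$ tends to 0 at both endpoints and that $\liminf n\kappa_n/\log^2n>0$.
- For ${\cal M}_n$, CIL assume that $|A(t)|/[t(1-t)]^{1-\varpi}$ is bounded and $\theta_n=o(n^{-\varpi})$ for some $\varpi\in[0,1/2)$, and that $\log(n\theta_n^2)/\log\log n\to\infty$. These conditions imply those of Theorem 2.

**Remark 4.** The assumptions of Lemma 7 of CIL include $m_n\to\infty$, $n\theta_n^2/\log\log(1/\kappa_n)\to\infty$ and $\theta_n^2m_n^2/\kappa_n\to0$, so they imply (5.1). Under them CIL show that the ratio of intermediate slopes tends to infinity, and they leave open whether $e_{\cal EK}=\infty$. Corollary 1 (iii) shows that it is.

## 8. Discussion

By Proposition 1, computing an efficiency with respect to ${\cal K}_n$ amounts to finding $\log\alpha_n$ to first order. For ${\cal G}_n$, ${\cal E}_n$ and ${\cal I}_n$ this requires the critical value only up to a factor $1+o(1)$, and for ${\cal S}_n$ its order of magnitude suffices.

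CIL control the fluctuations of each statistic around its shift on the scale of constants, in order to exhibit a member of $\mathbb L^*$. Lemma 5 exhibits one without any knowledge of that scale. This is why it does not matter where $|A^*|$ attains its maximum, and why the heavy-tailed case in Corollary 1 needs no separate argument.

The longer route gives information of independent interest, such as the asymptotic normality of ${\cal I}_n$ under the alternatives and the exact index of moderate deviations of ${\cal M}_n$. The efficiency theorems do not need these facts, and we have not reproved them.

## Appendix: Proofs

Besides the central limit theorem for the binomial law, we use three textbook facts. In the last two, $Z_n=n^{-1/2}\sum_{i=1}^n\xi_i$, where the $\xi_i$ are i.i.d. with $|\xi_i|\le1$, mean 0 and variance $\sigma^2>0$.

- *Doob's inequality.* A non-negative right-continuous submartingale $V$ on $[0,b]$ satisfies $Pr(\sup V>y)\le EV(b)/y$ for $y>0$.
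- *Bernstein's bound* (Boucheron et al., 2013, Chapter 2). For $z>0$,
$$\inf_{\lambda>0}e^{-\lambda z}Ee^{\lambda Z_n}\le\exp\Big\{-\frac{z^2}{2(\sigma^2+z/(3\sqrt n))}\Big\}.$$
- *Cramér's theorem* (Petrov, 1975, Chapter VIII). If the law of $\xi_1$ is fixed, $x\to\infty$ and $x^2/n\to0$, then $\log Pr(Z_n>x)\sim-x^2/(2\sigma^2)$. We need only the lower bound, for a two-point law and for a uniform law.

### A.1. Proof of Lemma 1

Since $Pr(U_i>t\mid U_i>s)=(1-t)/(1-s)$ for $s\le t<1$, the process

$$
R(t)=\frac{1-\Gamma_n(t)}{1-t},\qquad0\le t<1, \tag{A.1}
$$

is a non-negative martingale with mean 1. Hence $u_n(t)/(1-t)=\sqrt n(1-R(t))$ is a martingale.

Cut $[0,1/2]$ at the points $\kappa,2\kappa,4\kappa,\dots$, and divide each piece into $k$ equal parts. This gives at most $2k\log_2(1/\kappa)$ intervals $[a,b]$, each with $b-a\le\max\{a,\kappa\}/k$. Put $\gamma=1-1/k$. For $t\in[a,b]$,

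$$
\frac{1-b}{1-t}\ge1-\frac{b-a}{1-a}\ge\gamma,\qquad
\frac{v_\kappa(t)}{v_\kappa(b)}\ge\Big(\frac{\max\{a,\kappa\}}{\max\{b,\kappa\}}\Big)^{1/2}\ge\gamma.
$$

Consider the martingale $Q(t)=(1-b)u_n(t)/(1-t)$, which satisfies $Q(b)=u_n(b)$. If $|u_n(t)|>xv_\kappa(t)$ for some $t\in[a,b]$, then $|Q(t)|>z$, where $z=\gamma^2xv_\kappa(b)$.

Apply Doob's inequality to $e^{\pm\lambda Q}$, and then Bernstein's bound to $\pm u_n(b)$. The probability of this event is at most

$$
2\exp\Big\{-\frac{z^2}{2(v^2(b)+z/(3\sqrt n))}\Big\}\le2\exp\Big\{-\frac{\gamma^4x^2}{2(1+x/\sqrt{n\kappa})}\Big\},
$$

because $v_\kappa(b)\ge v(b)$ and $3v_\kappa(b)\ge\sqrt\kappa$. Summing over the intervals and treating $[1/2,1]$ by symmetry gives (3.1).

Now let $n\kappa\ge L(\kappa)$, $k=2$ and $x=y\sqrt{L(\kappa)}$ with $y\ge1$. The bound (3.1) is then at most $24\exp\{(1-y/64)L(\kappa)\}$. Since $L(\kappa)>1/2$, this tends to 0 uniformly as $y\to\infty$. $\square$

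### A.2. Proof of Lemma 2

Under $\mathbb H_0$ we have $2u_n(1/2)\le{\cal E}_n(\kappa)\le W_n(\kappa)$. Cramér's theorem gives $\log Pr(2u_n(1/2)>x)\sim-x^2/2$. For every fixed $k$, (3.1) gives

$$
\limsup x^{-2}\log Pr(W_n(\kappa)>x)\le-(1-1/k)^4/2.
$$

Letting $k\to\infty$ proves (i). The same argument, applied to $2u_n(1/2)\le2{\cal K}_n=W_n(1/2)$, proves (ii). $\square$

### A.3. Proof of Proposition 1

Put $x_n=\sqrt{\log(1/\alpha_n)/2}$, and let $\nu_n=x_n^2/(\theta_n\|A\|_\infty)^2$ be the right side of (4.1). Then $x_n\to\infty$ and $x_n^2/\nu_n\to0$.

Take any integers $r_n\ge\nu_n/2$. For fixed $\delta\in(0,1)$, Lemma 2 (ii) gives

$$
\log P_0^{r_n}({\cal K}_{r_n}>(1\pm\delta)x_n)\sim(1\pm\delta)^2\log\alpha_n.
$$

Hence $q_{\cal K}(\alpha_n,r_n)\sim x_n$. On the other hand, (2.4) and Lemma 1 with $\kappa=1/2$ show that, under $P_{\theta_n}^{r_n}$,

$$
{\cal K}_{r_n}=\sqrt{r_n}\,\theta_n\|A\|_\infty+O_P(1)=x_n\sqrt{r_n/\nu_n}+O_P(1).
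$$

Fix $\epsilon\in(0,1/2)$. For $r_n=\lfloor(1-\epsilon)\nu_n\rfloor$ the power of ${\cal K}_{r_n}$ tends to 0. Since $\liminf\beta_n>0$, we get $N_n>(1-\epsilon)\nu_n$ for large $n$.

For every sequence $r_n\ge(1+\epsilon)\nu_n$ the power tends to 1. As the sequence is arbitrary, the infimum of the power over $r\ge(1+\epsilon)\nu_n$ also tends to 1. Since $\limsup\beta_n<1$, we get $N_n\le\lceil(1+\epsilon)\nu_n\rceil$ for large $n$. $\square$

### A.4. Proof of Lemma 3

Let the sample have distribution function $F(t)=t+\vartheta A(t)$, where $\vartheta$ is $\theta_n$ or 0. The function $v^2$ is 1-Lipschitz, so

$$
\Big|\frac{v^2(F(t))}{v^2(t)}-1\Big|\le\frac{\vartheta|A(t)|}{v^2(t)}. \tag{A.2}
$$

On $[\kappa_n,1-\kappa_n]$ the right side is at most $d_n=\vartheta m_n\sqrt{2/\kappa_n}$. There we also have $v(\kappa_n)\le v(t)$, and hence $v_{\kappa_n}(F(t))\le\sqrt{1+d_n}\,v(t)$. By (2.4) and the triangle inequality,

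$$
|{\cal E}_n(\kappa_n)-\sqrt n\,\vartheta m_n|\le\sqrt{1+d_n}\;W_n(\kappa_n). \tag{A.3}
$$

**(i)** Take $\vartheta=\theta_n$. By (5.1), $d_n\to0$ and $n\kappa_n/L(\kappa_n)\to\infty$. By Lemma 1 the right side of (A.3) is $O_P(\sqrt{L(\kappa_n)})$, which is $o_P(\sqrt n\,\theta_nm_n)$.

**(ii)** Take $(\vartheta,\kappa_n)=(\theta_n,\theta_n^2)$ under the alternative and $(\vartheta,\kappa_n)=(0,n^{-1}\log\log n)$ under $\mathbb H_0$. In both cases we must show that ${\cal S}_n=O_P(\sqrt{n\kappa_n})$.

For large $n$ we have $\vartheta^2\le\kappa_n<1/2$ and $n\kappa_n\ge\log\log n\ge L(\kappa_n)$. Thus $d_n$ is bounded, and (A.3) with Lemma 1 gives ${\cal E}_n(\kappa_n)=O_P(\sqrt{n\kappa_n})$.

To handle the two end intervals, put

$$
D_n=\sup_{0<t<1}\max\Big\{\frac{\Gamma_n(t)}t,\ \frac{1-\Gamma_n(t)}{1-t}\Big\}\ge1.
$$

Doob's inequality for (A.1) and symmetry give $Pr(D_n>y)\le2/y$, a bound due to Daniels (1945). For $t\le\kappa_n$,

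$$
|\hat F_n(t)-t|\le\max\{\Gamma_n(F(t)),t\}\le D_n\,(t+\vartheta|A(t)|)\le D_n(\sqrt2+\|A^*\|_\infty)\sqrt{\kappa_n}\,v(t).
$$

By symmetry the final bound also holds for $t\ge1-\kappa_n$. So the end intervals contribute $O_P(\sqrt{n\kappa_n})$ to ${\cal S}_n$ as well. $\square$

### A.5. Proof of Lemma 4

**(i)** Under $\mathbb H_0$ we have ${\cal I}_n=n^{-1/2}\|\sum_{i=1}^nY_i\|_2$, where the $Y_i$ are independent copies of $Y(t)=(\mathbf 1\{U\le t\}-t)/v(t)$ and $U$ is uniform. Integration gives

$$
\langle v,Y\rangle=\tfrac12-U,\qquad\|Y\|_2^2=-1-\log(U(1-U)),\qquad E\|Y\|_2^2=1.
$$

Since $\|v\|_2^2=1/6$, the Cauchy-Schwarz inequality gives ${\cal I}_n\ge\sqrt{6/n}\sum_i(1/2-U_i)$. This variable has variance $1/2$, so Cramér's theorem yields $\log P_0^n({\cal I}_n>x)\ge-(1+o(1))x^2$.

For the upper bound, let $g\in L_2(0,1)$. Then $E\langle g,Y\rangle=0$ and

$$
E\langle g,Y\rangle^2=\iint(s\wedge t-st)\frac{g(s)g(t)}{v(s)v(t)}\,ds\,dt\le\iint(s\wedge t-st)\frac{g^2(s)}{v^2(s)}\,ds\,dt=\frac{\|g\|_2^2}2. \tag{A.4}
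$$

Here we used $2ab\le a^2+b^2$ and $\int_0^1(s\wedge t-st)\,dt=v^2(s)/2$.

Let $1\le x\le\sqrt n/4$. Put $h=2x/\sqrt n\le1/2$ and $\rho(f)=(x^2+\|f\|_2^2)^{1/2}$. Fix $f\in L_2(0,1)$ and set $g=f/\rho(f)$, so that $\|g\|_2\le1$. Concavity of the square root and $\rho(f)\ge x$ give

$$
\rho(f+hY)-\rho(f)\le\Delta:=h\langle g,Y\rangle+\frac{h^2\|Y\|_2^2}{2x}.
$$

The variable $\eta=1+\|Y\|_2^2=-\log(U(1-U))$ satisfies $|\Delta|\le h\eta$ and $E\eta^3e^{\eta/2}<\infty$. Also $E\Delta=h^2/(2x)$, and (A.4) gives $E\Delta^2\le h^2/2+2h^3E\eta^2$. By Taylor's formula,

$$
Ee^\Delta\le1+E\Delta+\frac{E\Delta^2}2+\frac{h^3}6E\eta^3e^{\eta/2}\le\exp\Big\{\frac{h^2}{2x}+\frac{h^2}4+Ch^3\Big\},
$$

where $C$ is an absolute constant. Apply this bound conditionally to each of the $n$ summands, starting from $\rho(0)=x$. We obtain

$$
E\exp\Big\{\rho\Big(h\sum_{i=1}^nY_i\Big)\Big\}\le\exp\{3x+x^2+8Cx^3/\sqrt n\}.
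$$

Since $\rho(h\sum_iY_i)\ge2x\,{\cal I}_n$, Markov's inequality gives

$$
P_0^n({\cal I}_n>x)\le\exp\{-x^2+3x+8Cx^3/\sqrt n\}.
$$

This proves (i).

**(ii)** By (2.4), $\big|{\cal I}_n-\sqrt n\,\theta_n\|A^*\|_2\big|\le\|(u_n\circ F_n)/v\|_2$. By (A.2) and (6.1), the second moment of the right side is

$$
\int_0^1\frac{v^2(F_n(t))}{v^2(t)}\,dt\le1+\theta_n\int_0^1\frac{|A(t)|}{v^2(t)}\,dt=O(1).\qquad\square
$$

### A.6. Proof of Lemma 5

Let $\Omega\subset(0,1)^n$ be the open set of samples whose coordinates are distinct and, in the case of ${\cal E}_n(\kappa_n)$, differ from $\kappa_n$ and $1-\kappa_n$. It has probability 1 under both hypotheses. We first check that ${\cal T}_n$ is continuous on $\Omega$ and that

$$
\sup_yP_{\theta_n}^n({\cal T}_n=y)\to0. \tag{A.5}
$$

For $p\in[0,1]$ the function $(p-t)/v(t)=p\sqrt{(1-t)/t}-(1-p)\sqrt{t/(1-t)}$ is strictly decreasing in $t$. Hence, in terms of the order statistics, ${\cal S}_n$ is the maximum of the atomless variables

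$$
\sqrt n\,|j/n-X_{(i)}|/v(X_{(i)}),\qquad1\le i\le n,\quad j\in\{i-1,i\}.
$$

For ${\cal E}_n(\kappa_n)$ one keeps the terms with $\kappa_n<X_{(i)}<1-\kappa_n$ and adds the values at $t=\kappa_n$ and $t=1-\kappa_n$. Both maxima are continuous on $\Omega$.

Each of the two added terms takes a given value for at most two values of the binomial count $n\hat F_n(t)$. By (A.2) and (5.1), this count has variance $nv^2(F_n(t))\sim nv^2(\kappa_n)\to\infty$. Its largest atom therefore tends to 0 by the central limit theorem. So (A.5) holds for both supremum statistics.

For ${\cal I}_n$, integration gives the familiar formula

$$
{\cal I}_n^2=-n-\frac1n\sum_{i=1}^n\big[(2i-1)\log X_{(i)}+(2n-2i+1)\log(1-X_{(i)})\big].
$$

This expression is continuous. With $X_2,\dots,X_n$ fixed, it is strictly convex in $X_1$ on each of the $n$ intervals they determine. It thus takes each value finitely often, and ${\cal I}_n$ has no atoms.

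Now let $q_n=q_{\cal T}(\alpha_n,n)$. Then $q_n\le\mu_n$, and (2.2) gives $P_0^n(q_n<{\cal T}_n\le\mu_n)=0$. The open set $\Omega\cap\{q_n<{\cal T}_n<\mu_n\}$ has Lebesgue measure 0, so it is empty. Consequently

$$
P_{\theta_n}^n({\cal T}_n>\mu_n)\le\beta_n\le P_{\theta_n}^n({\cal T}_n\ge\mu_n).
$$

The number $1/2$ lies between the same two probabilities, and their difference tends to 0 by (A.5). $\square$

### A.7. Proofs of Theorem 1 and Corollary 1

Let $({\cal T}_n,b_n,c)$ be $({\cal E}_n(\kappa_n),\sqrt n\,\theta_nm_n,1/2)$ in case (i) and $({\cal I}_n,\sqrt n\,\theta_n\|A^*\|_2,1)$ in case (ii). In both cases $b_n\to\infty$ and $b_n^2=o(n)$. By Lemmas 2-4, ${\cal T}_n/b_n\to1$ in $P_{\theta_n}^n$-probability, and

$$
\log P_0^n({\cal T}_n>x_n)\sim-c\,b_n^2\qquad\text{whenever }x_n\sim b_n. \tag{A.6}
$$

In particular the medians satisfy $\mu_n\sim b_n$. By (A.6) and Lemma 5, the levels $P_0^n({\cal T}_n>\mu_n)$, modified for finitely many $n$ if necessary, form a member of $\mathbb L^*$.

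Now take any $\{\alpha_n\}\in\mathbb L^*$. Since the power stays away from 0 and 1, we have $q_{\cal T}(\alpha_n,n)\sim b_n$. Then (2.2) and (A.6) give $\log(1/\alpha_n)\sim c\,b_n^2$. By Proposition 1,

$$
\frac{N_n}n\sim\frac{c\,b_n^2}{2n\theta_n^2\|A\|_\infty^2},
$$

which is Theorem 1.

In Corollary 1 (i), $m_n$ is a positive constant and (5.1) follows from (2.1). In (ii), $m_n\to\|A^*\|_\infty\in(0,\infty)$. Moreover $\kappa_n\ge\theta_n^2\ge3/n$ for large $n$, so $L(\kappa_n)\le\log\log n$ and (5.1) holds. In (iii), $m_n\to\infty$. In each case Theorem 1 (i) applies. $\square$

### A.8. Proof of Theorem 2

We work with the equivalent statistic ${\cal S}_n$. As in Mason (1985) and CIL, its null tail is bounded below by means of the smallest observation. If $x\ge1$ and $X_{(1)}\le1/(4nx^2)$, then

$$
{\cal S}_n\ge\sqrt n\,(1/n-X_{(1)})/\sqrt{X_{(1)}}\ge3x/2.
$$

Therefore

$$
P_0^n({\cal S}_n>x)\ge1-e^{-1/(4x^2)}\ge\frac1{8x^2},\qquad x\ge1. \tag{A.7}
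$$

Under the alternative, (2.4) and Lemma 1 give ${\cal S}_n\ge{\cal K}_n=\sqrt n\,\theta_n\|A\|_\infty+O_P(1)$. Together with Lemma 3 (ii), this shows that the median $\mu_n$ is of exact order $\sqrt n\,\theta_n$. The levels $P_0^n({\cal S}_n>\mu_n)$ tend to 0 by Lemma 3 (ii), and they exceed $1/n$ for large $n$ by (A.7). By Lemma 5, $\mathbb L^*$ is nonempty.

Take any $\{\alpha_n\}\in\mathbb L^*$. Since $\liminf\beta_n>0$, Lemma 3 (ii) gives $q_{\cal S}(\alpha_n,n)\le C\sqrt n\,\theta_n$ for some $C$ and all large $n$. By (2.2) and (A.7), $1/\alpha_n\le8C^2n\theta_n^2$. Proposition 1 now yields

$$
\frac{N_n}n\le(1+o(1))\,\frac{\log(8C^2n\theta_n^2)}{2n\theta_n^2\|A\|_\infty^2}\to0.\qquad\square
$$
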